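# Convex Bodies Described by One Euclidean Norm, or by a Few

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper counts the Euclidean norm constraints needed to describe a convex body in $R^n$, $n\ge2$, when auxiliary variables and linear inequalities are unlimited. A strictly convex body is shown to need only one norm if and only if its boundary lies on finitely many quadrics and an associated system of linear inequalities has a solution. If the body is also smooth, this system is always solvable for $n\ge3$, and reduces to an identity of Ceva type for $n=2$. A full-dimensional intersection of a polyhedron with any number of ellipsoids needs at most $r$ norms if at most $r$ of the ellipsoids are active at each point. For generic intersections of ellipsoids $r\le n$, and the bound is exact when $r<n$.

**Key Words:** Minimum norm problem, second-order cone, extended formulation, quadric, piecewise linear isometry.

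**Running Header:** Counting Hidden Norms.

---

A minimum norm problem with a parameter $x\in R^n$ can be written

$$\text{NP}(x):\quad \underset{y}{\text{minimize}}\ \ \|Cy+d\|\qquad\text{subject to:}\quad Ex+Gy\ge b .$$

The vectors $x$ for which the optimal value is at most 1 form a convex set. Which convex sets arise in this way?

Freund [3] asked when a convex quadratic program is a minimum norm problem in disguise. He answered the question for transformations that preserve the variables, the quadratic form and the ordering of feasible points, and observed that the answer depends on the transformations permitted. Here arbitrary auxiliary variables and linear constraints are permitted, and the question is asked of convex sets.

Throughout, $n\ge2$ and $K\subset R^n$ is a *convex body*, i.e., a compact convex set with nonempty interior. A *description of $K$ with $k$ norms* is a formula

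$$K=\{x \mid (x,z_1,\dots,z_k)\in P\text{ for some } z_j=(l_j,t_j)\text{ with }\|l_j\|\le t_j\},$$

where $P$ is a polyhedron and the vectors $l_j$ have any dimensions. Let $\sigma(K)$ be the least such $k$, and let $\nu(K)\ge\sigma(K)$ be the least $k$ when every $t_j$ must equal 1. Thus $\nu(K)\le1$ exactly when $K$ arises from a problem NP$(x)$.

There are three main results. Proposition 1 characterizes the strictly convex bodies with $\sigma=1$, and those with $\nu=1$. Proposition 5 shows that a smooth, strictly convex body of dimension at least three has $\sigma=1$ exactly when its boundary lies on finitely many quadrics, and identifies the one further obstruction in the plane. Propositions 6 and 7 show that, for intersections of ellipsoids, the count is governed by the number of simultaneously active constraints. No bound is claimed on the number of auxiliary variables or linear inequalities.

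Earlier work mostly concerns whether $\sigma$ is finite. Scheiderer [8] proved that it is for every closed convex semialgebraic set in the plane, and Fawzi [2] that it is not for the cone of positive semidefinite $3\times3$ matrices. Gouveia, Parrilo and Thomas [4] showed that conic descriptions correspond to factorizations of the slack operator. Our proofs construct and analyze such factorizations. They use the folding of Ben-Tal and Nemirovski [1], which was designed for approximation, and a theorem of Zalgaller and Krat stated below.

We begin with some terminology. The body $K$ is *strictly convex* if $\partial K$ contains no segment, and *smooth* if each boundary point has only one supporting hyperplane. A strictly convex body is *piecewise quadric* if $\partial K$ is covered by the zero sets of finitely many nonzero polynomials of degree at most two. It is then semialgebraic, being the closure of a union of components of the complement of these sets.

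Retain only the distinct quadrics that contain a relatively open part of $\partial K$. They still cover $\partial K$. None is ruled, so each is a projective image of a sphere, and any two meet in dimension at most $n-2$. A point of $\partial K$ is *regular* if it lies on exactly one of them. The regular points form an open dense subset of $\partial K$ with finitely many components. The closures $S_1,\dots,S_m$ of these components are the *patches* of $K$.

Let $f_i=0$ be the quadric carrying $S_i$, with $\nabla f_i$ pointing out of $K$. The homogenization $\hat f_i(x,\tau)=\tau^2f_i(x/\tau)$ has $n$ positive eigenvalues and one negative eigenvalue, and the Hessian of $f_i$ is positive definite on every tangent hyperplane. The body $K$ is the intersection of its tangent halfspaces along the patches, and

$$\nabla f_i(y)\cdot(x-y)<0\qquad\text{for } y\in S_i,\ x\in K,\ x\ne y. \tag{1}$$

Consider the following system in one unknown $\alpha_i>0$ for each patch:

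$$\alpha_i\nabla f_i(p)\cdot(x-p)\ \le\ \alpha_j\nabla f_j(p)\cdot(x-p). \tag{2}$$

A *solution* must satisfy (2) for all $i,j$, all $p\in S_i\cap S_j$, and all $x\in S_j$ in some neighborhood of $p$. The neighborhood may depend on $p$ and $\alpha$.

**Proposition 1.** Let $K$ be a strictly convex body.

(i) $\sigma(K)=1$ if and only if $K$ is piecewise quadric and (2) has a solution.

(ii) $\nu(K)=1$ if and only if, in addition, every patch lies on an ellipsoid.

Sufficiency is proved first, after three preparatory propositions. We use the following result of Zalgaller [9] and Krat [5]; see also Minemyer [6, Corollary 1.3].

*Zalgaller–Krat theorem.* Suppose the simplices of a finite simplicial complex carry Euclidean metrics that agree on common faces. Then the complex has a continuous map into some $R^N$ that is an affine isometry on each simplex of a subdivision.

A *folding* is a continuous map $\Phi:R^N\to R^{N'}$ that is a linear isometry on each of finitely many full-dimensional polyhedral cones covering $R^N$. It preserves norms and does not increase distances, so $\Phi a\cdot\Phi b\ge a\cdot b$. For $0<\theta<1$, the map

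$$\Phi^\theta(a)=(\sqrt\theta\,a,\ \sqrt{1-\theta}\,\Phi a)$$

is an injective folding.

There are foldings $\Theta$ whose images lie within an arbitrarily small angle of one ray [1]. For $N=1$ take the absolute value. Otherwise, for $k=2,\dots,N$ in turn, fold the plane of coordinates 1 and $k$ by reflections onto a thin wedge along the positive first axis. We call such a $\Theta$ a *narrow* folding.

**Proposition 2.** If $\Phi_1,\dots,\Phi_k$ are injective foldings of $R^N$, there is a folding $\Phi$ with $\Phi a\cdot\Phi b\ge\Phi_sa\cdot\Phi_sb$ for all $a$, $b$ and $s$.

**Proof:** Let $B$ be a cube centered at $0\in R^N$, and let $B_s$ be a cube containing $\Phi_s(B)$. Triangulate these cubes so that all the $\Phi_s$ are simplicial embeddings of one triangulation of $B$ [7, Chapter 2]. Glue the $B_s$ along their copies of $B$. After barycentric subdivision, the result is a simplicial complex with compatible Euclidean metrics.

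Let $\Psi$ be its Zalgaller–Krat map, with $\Psi(0)=0$. Each $B_s$ is convex, so $\Psi$ does not increase Euclidean distances in $B_s$. The restriction $\Phi$ of $\Psi$ to $B$ therefore satisfies $\|\Phi a-\Phi b\|\le\|\Phi_sa-\Phi_sb\|$. It is positively homogeneous near 0, and extending this part by homogeneity gives a folding that satisfies the same inequalities. Because foldings preserve norms, the conclusion follows. [X]

**Proposition 3.** Let $A,B\subset R^N$ be convex polyhedral cones, $\beta$ a bilinear form, and $0<c<1$. Suppose that

$$\beta(a,b)\le(1-c)\|a\|\|b\|+c\,a\cdot b\qquad\text{on }A\times B. \tag{3}$$

Then some injective folding satisfies $\beta(a,b)\le\Phi a\cdot\Phi b$ on $A\times B$.

**Proof:** It is enough to prove the statement without injectivity. Indeed, for $\theta=c/2$ the form $(\beta(a,b)-\theta\,a\cdot b)/(1-\theta)$ satisfies (3) with a smaller constant, and if $\Phi$ serves for this form then $\Phi^\theta$ serves for $\beta$. Also, by replacing $(a,b)$ with $(sa,b/s)$ for $s>0$, we see that (3) is equivalent to

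$$2\beta(a,b)\le\|a\|^2+\|b\|^2-c\|a-b\|^2\qquad\text{on }A\times B. \tag{4}$$

We use induction on $N$, the case $N=0$ being trivial. By compactness and Proposition 2, it suffices to find an injective folding that serves near a given pair of unit vectors $(a_0,b_0)\in A\times B$.

*Case 1:* $\beta(a_0,b_0)<1$. Take $\Theta^\theta$ with $\Theta$ narrow and $\theta$ small.

*Case 2:* $\beta(a_0,b_0)=1$. Then (3) forces $a_0=b_0$; call this vector $e$. Nearby vectors of $A$ and $B$ are positive multiples of $e+\xi$ and $e+\eta$, where $\xi$ and $\eta$ range over the small vectors of polyhedral cones $A',B'\subset e^\perp$. Put $\lambda(\xi)=-\beta(\xi,e)$ and $\mu(\eta)=-\beta(e,\eta)$. For small $\xi$ and $\eta$, (4) reads

$$2\beta(\xi,\eta)\le2\lambda(\xi)+2\mu(\eta)+\|\xi\|^2+\|\eta\|^2-c\|\xi-\eta\|^2 .$$

Hence $\lambda\ge0$ on $A'$ and $\mu\ge0$ on $B'$, and (4) holds on the faces $A_0$ and $B_0$ where these functions vanish. By induction, an injective folding $\Phi'$ of $e^\perp$ serves on $A_0\times B_0$.

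Separating the generators of $A'$ that lie in $A_0$ from the others shows that each $\xi\in A'$ is within $O(\lambda(\xi))$ of $A_0$. Likewise each $\eta\in B'$ is within $O(\mu(\eta))$ of $B_0$. Therefore, for some constant $C$,

$$\beta(\xi,\eta)-\Phi'\xi\cdot\Phi'\eta\le C\,(\lambda(\xi)+\mu(\eta))(\|\xi\|+\|\eta\|).$$

For small $\xi$ and $\eta$ this is at most $\lambda(\xi)+\mu(\eta)$, and so $\beta(e+\xi,e+\eta)\le1+\Phi'\xi\cdot\Phi'\eta$. Thus the injective folding $te+\xi\mapsto(t,\Phi'\xi)$ serves near $(e,e)$. [X]

Proposition 3 concerns polyhedral cones, whereas patches are curved. The role of system (2) is to allow the patches to be enclosed in suitable *polyhedral sets*, by which we mean finite unions of polytopes. Define

$$D_{ij}(y,x)=f_j(x)-f_i(y)-\nabla f_i(y)\cdot(x-y).$$

**Proposition 4.** Let $K$ be strictly convex and piecewise quadric, and suppose $\alpha=(1,\dots,1)$ solves (2). Then there are $c>0$, $M\ge0$ and polyhedral sets $X_i\supset S_i$ such that, for all $i$ and $j$,

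$$D_{ij}(y,x)+M(f_j(x)-f_i(y))^2\ge c\|x-y\|^2\qquad\text{for }y\in X_i,\ x\in X_j. \tag{5}$$

If every patch lies on an ellipsoid, one can take $M=0$.

**Proof:** Unite any patches that have the same polynomial. This preserves (2) and makes the $f_i$ distinct.

*Step 1: The seams are flat.* Let $i\neq j$, $d=f_j-f_i$ and $p\in S_i\cap S_j$. For $x\in S_i\cap S_j$ near $p$, applying (2) in both orders gives $\nabla d(p)\cdot(x-p)=0$. Since $d(p)=d(x)=0$,

$$d\text{ vanishes on the line through }p\text{ and }x. \tag{6}$$

Let $H$ be the union of the finitely many hyperplanes on which some difference $f_j-f_i$, $i\ne j$, vanishes. We claim that if $n\ge3$ and $S_i\cap S_j$ has dimension $n-2$, then $S_i\cap S_j\subset H$.

Take an $(n-2)$-dimensional manifold $\Sigma\subset S_i\cap S_j$. If $\nabla d(p)\ne0$ for some $p\in\Sigma$, then near $p$ the set $\Sigma$ lies in the hyperplane $\nabla d(p)\cdot(x-p)=0$. Otherwise $\Sigma$ lies in the proper affine subspace $\nabla d=0$, and so again in a hyperplane. By strict convexity, the lines from $p\in\Sigma$ to the nearby points of $\Sigma$ are distinct. They fill an $(n-1)$-dimensional part of the hyperplane, so $d$ vanishes on the hyperplane by (6). Thus $d$ is a product of affine functions, and its zero set lies in $H$.

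*Step 2: A function near a boundary point.* Fix $p\in\partial K$ and take it as the origin. In Steps 2–4, indices refer to the patches containing $p$. Write $f_i(z)=g_i\cdot z+Q_i(z,z)$, with $Q_i$ symmetric. By Finsler's lemma there is $M_0\ge0$ for which all the forms

$$\tilde Q_i(y,x)=Q_i(y,x)+M_0(g_i\cdot y)(g_i\cdot x)$$

are positive definite. For ellipsoids take $M_0=0$. Choose $\mu>0$ and an open ball $B$ about 0 so small that:

- $B$ meets only patches, and hyperplanes of $H$, that contain 0;
- (2) at $p=0$ holds throughout $B$;
- on $B$, each $f_i+M_0f_i^2-\mu\|z\|^2$ is convex and $1/2\le1+2M_0f_i\le2$;
- if $n=2$, no point of $B$ other than 0 lies in two patches.

Put $u(z)=\min_i(-g_i\cdot z)$. If $u(z)>0$, then small positive multiples of $z$ lie in all the tangent halfspaces. This follows from continuity of the gradients for halfspaces based near 0, and from (1) for the others. The set $u>0$ is open, so the ray through $z$ enters the interior of $K$. It leaves $K$ at a point $\pi(z)$ that depends continuously on $z$. Define

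$$W(\eta)=\{z \mid 0<u(z)<\eta\|z\|_\infty,\ \|z\|_\infty<\eta\}.$$

By (1), $u$ is bounded away from zero on $\partial K\setminus B$. We can therefore fix $\eta$ so that $W=W(\eta)$ and $\pi(W)$ lie in $B$. For $x\in\partial K\setminus\{0\}$ near 0 we have $0<u(x)=O(\|x\|^2)$. Hence each $W(\eta')$ contains all such points sufficiently near 0.

Set $F(z)=f_i(z)$ when $\pi(z)\in S_i$. By (6), $F$ is well defined and continuous on $W$. By Step 1, the points of $W\setminus H$ whose images lie in two patches form a semialgebraic set of codimension at least two. Such a set disconnects no open connected set, so $\pi$ maps each component of $W\setminus H$ into one patch. Let $W_i$ be the union of the components mapped into $S_i$. From (2),

$$(g_j-g_i)\cdot z\ge0\quad\text{and}\quad u(z)=-g_j\cdot z\qquad\text{for }z\in W_j. \tag{7}$$

*Step 3: Segments inside $W$.* Suppose a segment passes from $W_i$ to $W_j$, $i\ne j$, at a point $w$ lying on just one hyperplane $\ell=0$ of $H$. Take $\ell>0$ on the side of $W_j$. Continuity of $F$ gives $f_j-f_i=\ell\ell'$ with $\ell'$ affine.

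The point $\pi(w)$ belongs to $S_i\cap S_j$ and is a limit of points $x\in S_j$ with $\ell(x)>0$. Applying (2) at $\pi(w)$ gives $\ell'(\pi(w))\ge0$. The zero set of $\ell'$ either contains 0 or misses $B$, so $\ell'(w)\ge0$ as well. The slope of $F$ therefore does not jump down at $w$.

It follows that $F+M_0F^2-\mu\|z\|^2$ is convex on generic segments in $W$, and by continuity on all of them. If $y\in W_i$, $x\in W_j$ and $[y,x]\subset W$, its gradient inequality reads

$$(1+2M_0f_i(y))D_{ij}(y,x)+M_0(f_j(x)-f_i(y))^2\ge\mu\|x-y\|^2 .$$

This gives (5) for such pairs, with $M=2M_0$ and $c=\mu/2$.

*Step 4: Segments that leave $W$.* Let $\eta'$ be much smaller than $\eta$. Take $y\in W_i\cap W(\eta')$ and $x\in W_j\cap W(\eta')$, and put $\delta=(g_j-g_i)\cdot x\ge0$. Suppose that $z=(1-t)y+tx\notin W$ for some $0<t<1$. Since $u$ is concave, $u(z)>0$, and so $u(z)\ge\eta\|z\|_\infty$. With $s=(1-t)\|y\|_\infty+t\|x\|_\infty$, (7) gives

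$$\eta\|z\|_\infty\le-g_i\cdot z\le\eta's+t\delta .$$

If $\tilde Q_i(y,x)>0$, then $\|z\|_\infty\ge\kappa s$, where $\kappa>0$ depends only on $\tilde Q_i$. For small $\eta'$ we obtain $\delta\ge(\kappa\eta-\eta')\|x\|_\infty\ge2\tilde Q_i(y,x)$. If $\tilde Q_i(y,x)\le0$, then $\delta\ge2\tilde Q_i(y,x)$ trivially. Because $|g_i\cdot y|\le\eta'\|y\|$ and $|g_j\cdot x|\le\eta'\|x\|$,

$$\begin{aligned}D_{ij}(y,x)&=\delta+Q_i(y,y)-2Q_i(y,x)+Q_j(x,x)\\&\ge\tilde Q_i(y,y)+\tilde Q_j(x,x)-O(\eta')(\|x\|^2+\|y\|^2).\end{aligned}$$

For small $\eta'$ this again gives (5), for some $c>0$.

Let $A_i^p$ be the closure of $W_i\cap W(\eta')$. It is a polyhedral set. It contains a neighborhood of $p$ in $S_i$, since the regular points outside $H$ are dense in $S_i$. By continuity, (5) holds on $A_i^p\times A_j^p$, with constants depending on $p$.

*Step 5: All of $\partial K$.* Put $A_i^p=\emptyset$ when $p\notin S_i$. Choose an open cube $U_p$ centered at $p$ with $S_i\cap U_p\subset A_i^p$ for all $i$. Select finitely many points $p$ whose half-size cubes cover $\partial K$, and let

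$$X_i=N_i\cap\bigcap_p\big(A_i^p\cup(R^n\setminus U_p)\big),$$

where $N_i$ is a polyhedral neighborhood of $S_i$ within the union of the half-size cubes. There is $\rho>0$, independent of the $N_i$, such that any $y\in X_i$ and $x\in X_j$ at distance less than $\rho$ lie in a common $U_p$. So (5) holds for these pairs.

By (1), $D_{ij}$ is positive at all pairs of distinct points in $S_i\times S_j$. If the $N_i$ are thin enough, it is therefore bounded away from zero on the remaining pairs. Decreasing $c$ completes the proof. [X]

**Proof of Proposition 1 (sufficiency):** Absorb the weights into the $f_i$ and apply Proposition 4. The sets $X_i$ may be shrunk to lie arbitrarily close to the $S_i$. At a point of $X_i\cap X_j$, (5) in both orders gives $|f_j-f_i|\le M(f_j-f_i)^2$. After shrinking, this forces $f_i=f_j$ there. The $f_i$ thus define a continuous piecewise quadratic function $F$ on $X=\bigcup X_i$. Nearby points of a polyhedral set are joined within it by paths of length comparable to their distance, so $F$ is Lipschitz.

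For $y\in X_i$ and $x\in X_j$, write $\Delta F=F(x)-F(y)$, and similarly for other functions. We construct a triangulation of $X$, with each $X_i$ a subcomplex, and a positive function $h$, affine on each simplex, such that:

(a) on the span of the cone over each simplex, the homogenization of $F+h^2$ is positive definite;

(b) with $\varrho=\sqrt{F+h^2}$, we have $D_{ij}(y,x)+(\Delta h)^2-(\Delta\varrho)^2\ge(c/2)\|x-y\|^2$.

*Case 1: All patches lie on ellipsoids.* Let $h$ be a large constant. Then (a) holds. Also (b) holds, because $M=0$ and $\Delta\varrho=O(\|x-y\|/h)$.

*Case 2: General quadrics.* For $p\in S_i$ let $\ell_p(x)=\varepsilon-\nabla f_i(p)\cdot(x-p)$. Regard $\hat f_i$ as a bilinear form, and define $w$ by $\hat f_i(w,\cdot)=\tau$. The kernel of the homogenization $\hat\ell_p$ is the $\hat f_i$-orthogonal complement of $(p,1)-\varepsilon w/2$. This vector has square $-\varepsilon+O(\varepsilon^2)$, so $\hat f_i$ is positive definite on the kernel when $\varepsilon>0$ is small.

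Fix such an $\varepsilon$ with $1/\varepsilon\ge M+1$. By Finsler's lemma and compactness, we can fix $\Lambda\ge1/(2\varepsilon)$ so that $\hat f_i+\Lambda^2\hat\ell_p^{\,2}$ is positive definite for all $i$ and all $p\in S_i$.

Now shrink the $X_i$, which does not increase the Lipschitz constant of $F$. Let $g$ be the piecewise affine interpolant of $F$ on a fine edgewise subdivision of a triangulation of $X$ in which the $X_i$ are subcomplexes. The simplices do not degenerate under such subdivision, so both the maximum of $|F-g|$ and the Lipschitz constant of $F-g$ tend to zero with the mesh. Put $h=\Lambda(\varepsilon-g)$.

On each simplex of $X_i$, the function $h$ is the restriction of an affine function close to $\Lambda\ell_p$ for a nearby $p\in S_i$. This gives (a). Moreover, as the $X_i$ and then the mesh shrink, $h$ and $\varrho$ tend uniformly to $\Lambda\varepsilon$, and

$$\Delta h=-\Lambda\,\Delta F+o(\|x-y\|),$$

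$$\Delta\varrho=\frac{\Delta F+(h(x)+h(y))\Delta h}{\varrho(x)+\varrho(y)}=\Big(\frac1{2\Lambda\varepsilon}-\Lambda\Big)\Delta F+o(\|x-y\|),$$

uniformly in $x$ and $y$. Therefore

$$(\Delta h)^2-(\Delta\varrho)^2=\Big(\frac1\varepsilon-\frac1{4\Lambda^2\varepsilon^2}\Big)(\Delta F)^2+o(\|x-y\|^2).$$

The coefficient is at least $M$, and (b) follows from (5).

In either case, join the simplices of $X\times\{1\}$ to the origin. By (a), the resulting simplices carry compatible Euclidean metrics. Take a Zalgaller–Krat map vanishing at the origin, and extend its germ there by homogeneity. On $X\times\{1\}$ this gives a piecewise affine map $L_0:X\to R^N$ with $\|L_0\|=\varrho$. After subdivision, its homogenization is linear and injective on the cone over each simplex.

Let $y$ and $x$ range over a simplex of $X_i$ and a simplex of $X_j$, and put $a=L_0y$, $b=L_0x$. The expression

$$\beta(a,b)=h(y)h(x)+f_i(y)+\tfrac12\nabla f_i(y)\cdot(x-y)$$

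is affine in each of $y$ and $x$. By the injectivity just noted, it extends to a bilinear form on $R^N$. Using (b) and the Lipschitz continuity of $L_0$, we find $0<c'<1$ with

$$2(\|a\|\|b\|-\beta(a,b))=D_{ij}(y,x)+(\Delta h)^2-(\Delta\varrho)^2\ge c'\|a-b\|^2\ge2c'(\|a\|\|b\|-a\cdot b).$$

Thus (3) holds on the cones generated by the images of the two simplices. Apply Proposition 3 to every such pair of simplices, and combine the resulting foldings into one folding $\Phi$ by Proposition 2. The map $L=\Phi L_0$ has $\|L\|=\varrho$, and

$$Ly\cdot Lx\ \ge\ h(y)h(x)+\tfrac12\nabla f_i(y)\cdot(x-y)\qquad\text{for }y\in S_i,\ x\in X. \tag{8}$$

Let $P$ be the convex hull of $\{(x,Lx,h(x))\mid x\in X\}$. This is a polytope. Let $K'$ be the convex set that it describes with one norm. On $\partial K$ we have $\|L\|=h$, so $K\subset K'$.

Conversely, suppose $(x,l,t)\in P$ and $\|l\|\le t$. Inequality (8) is affine in $(x,Lx,h(x))$, so it extends to $P$. For every $y\in S_i$,

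$$h(y)\,t\ \ge\ Ly\cdot l\ \ge\ h(y)\,t+\tfrac12\nabla f_i(y)\cdot(x-y).$$

Hence $x$ lies in all the tangent halfspaces, and $K'=K$. As $K$ is not a polyhedron, $\sigma(K)=1$. In Case 1, $t$ is constant on $P$, and rescaling gives $\nu(K)=1$. [X]

**Proof of Proposition 1 (necessity):** Let $P$ describe $K$ with one norm. Write $\mathcal L=\{(l,t)\mid\|l\|\le t\}$ and $[z,z']=tt'-l\cdot l'$. Some point of $P$ has $z$ in the interior of $\mathcal L$. Otherwise all feasible $z$ would lie on one ray, and $K$ would be a polyhedron.

For each $y\in\partial K$, choose an outer normal $v\ne0$ and a point $z\in\mathcal L$ with $(y,z)\in P$. By conic duality there is $w\in\mathcal L$ with $[w,z]=0$ and

$$v\cdot(x-y)+[w,z']\le0\qquad\text{for all }(x,z')\in P. \tag{9}$$

Let $\Gamma$ be the face of $P$ containing $(y,z)$ in its relative interior. Equality holds in (9) on the affine hull of $\Gamma$.

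Discard $y$ if $z=0$, or if $\operatorname{aff}\Gamma$ does not project onto $R^n$. For the other points $w\ne0$, so $w$ and $z$ lie on the same boundary ray of $\mathcal L$. Rescale $v$ and $w$ so that $w=z$.

The fibers of $\operatorname{aff}\Gamma$ over $R^n$ are translates of a subspace $V$, and $[z,V]=0$. If $[\cdot,\cdot]$ is degenerate on $V$, then $z$ spans the only line in $V$ on which the form vanishes. In that event $\Gamma$ determines the direction of $v$, and hence determines $y$ by strict convexity. Discard these points too. All discarded points lie in finitely many hyperplanes, so the rest are dense in $\partial K$.

For a remaining point, let $Z_\Gamma x$ be the unique point of the fiber over $x$ that is $[\cdot,\cdot]$-orthogonal to $V$. The map $Z_\Gamma$ is affine, and $z=Z_\Gamma y$. Put $\varphi_\Gamma(x)=-[Z_\Gamma x,Z_\Gamma x]$. Then $\varphi_\Gamma(y)=0$, and equality in (9) gives

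$$v\cdot(x-y)=-[Z_\Gamma y,Z_\Gamma x]=\tfrac12\nabla\varphi_\Gamma(y)\cdot(x-y).$$

In particular $\varphi_\Gamma\ne0$. There are finitely many faces, so $K$ is piecewise quadric. Inequality (9) becomes

$$[Z_\Gamma y,z']\le[Z_\Gamma y,Z_\Gamma x]\qquad\text{for all }(x,z')\in P. \tag{10}$$

Take the closure of the set of remaining points with face $\Gamma$, and let $T_\Gamma$ be the closure of its interior in $\partial K$. The sets $T_\Gamma$ cover $\partial K$. If $T_\Gamma\ne\emptyset$, then $\varphi_\Gamma$ is a positive multiple of some $f_i$. For every $y\in T_\Gamma$, continuity shows that (10) holds, that $(y,Z_\Gamma y)\in P$, and that $\nabla\varphi_\Gamma(y)$ is an outer normal. This normal is nonzero, so $Z_\Gamma y$ is a nonzero boundary vector of $\mathcal L$, and $[Z_\Gamma y,Z_\Gamma x]>0$ for all $x\in K\setminus\{y\}$.

Let $p\in T_\Gamma\cap T_{\Gamma'}$, and apply (10) with $(x,z')=(p,Z_{\Gamma'}p)$. The choice $y=p$ gives $[Z_\Gamma p,Z_{\Gamma'}p]\le0$, so $Z_{\Gamma'}p=\gamma Z_\Gamma p$ for some $\gamma>0$. A choice of $y\in T_\Gamma\setminus\{p\}$ gives $\gamma\le1$. By symmetry, $\gamma=1$. Now apply (10) with $y=p$ and $z'=Z_{\Gamma'}x$, where $x\in T_{\Gamma'}$. The result is

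$$\nabla\varphi_\Gamma(p)\cdot(x-p)\le\nabla\varphi_{\Gamma'}(p)\cdot(x-p). \tag{11}$$

If $p$ is a regular point of $S_i$, then every $\varphi_\Gamma$ with $p\in T_\Gamma$ is a positive multiple of $f_i$. By (11) these multiples agree. The common multiple is locally constant on the regular points, and so has one value $\alpha_i$ for the whole patch.

Thus $S_i$ is covered by the sets $T_\Gamma$ with $\varphi_\Gamma=\alpha_if_i$. If $p\in S_i\cap S_j$, then each $x\in S_j$ near $p$ lies in a set $T_{\Gamma'}$ that contains $p$ and has $\varphi_{\Gamma'}=\alpha_jf_j$. Hence (11) gives (2).

Finally, if $t=1$ on $P$, then $\varphi_\Gamma(x)=\|l(x)\|^2-1$ with $l$ affine. A quadric carrying a patch is not ruled, so $l$ is injective and the quadric is an ellipsoid. [X]

For smooth bodies, and in the plane, the solvability of (2) can be settled completely.

**Proposition 5.** Let $K\subset R^n$ be a strictly convex body.

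(i) Suppose $n\ge3$ and $K$ is smooth. Then $\sigma(K)=1$ if and only if $\partial K$ lies on finitely many quadrics, and $\nu(K)=1$ if and only if $\partial K$ lies on finitely many ellipsoids.

(ii) Suppose $n=2$, and $K$ is piecewise quadric and has a corner. Then $\sigma(K)=1$.

(iii) Suppose $n=2$, and $K$ is piecewise quadric and smooth. Let $p_1,\dots,p_s$, $s\ge2$, be boundary points in cyclic order, including all points where two patches meet, and let $p_{s+1}=p_1$. Let $a_i$ be the distance from $p_{i+1}$ to the tangent at $p_i$, and $b_i$ the distance from $p_i$ to the tangent at $p_{i+1}$. Then $\sigma(K)=1$ if and only if

$$a_1a_2\cdots a_s=b_1b_2\cdots b_s. \tag{12}$$

In (ii) and (iii), $\sigma$ may be replaced by $\nu$ if all the arcs are elliptic.

**Proof:** At a smooth point $p\in S_i\cap S_j$ the two gradients have the same direction. By (1), the inequalities (2) at $p$ are then equivalent to

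$$\alpha_i\|\nabla f_i(p)\|=\alpha_j\|\nabla f_j(p)\|. \tag{13}$$

Also, any two zeros $p,p'$ of a quadratic $f$ satisfy

$$\nabla f(p)\cdot(p'-p)=\nabla f(p')\cdot(p-p'). \tag{14}$$

For (i), let $K$ be smooth and piecewise quadric. Applying (14) to $f_i$ and to $f_j$, and dividing, shows that $\|\nabla f_i\|/\|\nabla f_j\|$ is constant on $S_i\cap S_j$. Attach to each $p\in\partial K$ the ray of positive solutions of (13), indexed by the patches containing $p$. For $p'$ near $p$, restriction maps the ray at $p$ bijectively to the ray at $p'$.

These rays, given the discrete topology, form a covering space of $\partial K$. Since $\partial K$ is simply connected for $n\ge3$, there is a continuous section. Its $i$th weight is locally constant on the connected set $S_i$, and so is constant. Hence (2) has a solution, and Proposition 1 applies.

In the plane the patches form a cycle. At a corner, the left side of (2) is negative of order $\|x-p\|$, whereas the right side is $O(\|x-p\|^2)$. A corner therefore imposes no condition. The remaining equations (13) can be solved one after another, which proves (ii).

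For (iii), let $f$ be the quadratic of the arc from $p_i$ to $p_{i+1}$. By (14), $\|\nabla f(p_{i+1})\|/\|\nabla f(p_i)\|=a_i/b_i$. The equations (13) are consistent around the cycle exactly when the product of these ratios is 1. [X]

**Remark 1.** Suppose $s=3$ and the tangents form a triangle around $K$. By Ceva's theorem, (12) says that the lines from the vertices to the opposite points of contact are concurrent. The shapes of the arcs play no other part.

**Example 1.** A smooth oval made of finitely many circular arcs has $a_i=b_i$ for every arc. Hence $\nu=1$, whatever the centers and radii.

**Example 2.** Mark the points $(1,0)$, $(3,1)$, $(2,3)$, $(0,2)$ on the square $[0,3]^2$. Join consecutive points by quarter ellipses with semiaxes 1 and 2, tangent to the sides. The resulting oval is smooth and strictly convex, with $a_i=1$ and $b_i=2$ for every arc. Since $1\ne16$, it has no description with one norm.

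Descriptions with one norm pass to sections and projections. So this oval is not a section or a projection of any smooth, strictly convex, piecewise quadric body of dimension three or more.

## An Application of Hidden Norms to Quadratically Constrained Programs

Consider a feasible region of the form

$$K=\{x\in Y \mid \|L_ix\|\le1,\ i=1,\dots,m\}, \tag{15}$$

where $Y$ is a polyhedron, each $L_i$ is an invertible affine map of $R^n$, and $K$ has nonempty interior. Let $r$ be the largest number of norm constraints that are active at one point of $K$. Folding lets a single norm stand for different constraints on different parts of the boundary.

**Proposition 6.** The body (15) satisfies $\nu(K)\le r$, for every $m$.

**Proof:** In this proof let $S_i=\{x\in K\mid\|L_ix\|=1\}$. Each $p\in K$ has a neighborhood missing every $S_i$ that does not contain $p$. Take a finite partition of unity $\{\chi_p\}$ on $K$ subordinate to these neighborhoods. If constraint $i$ is active at $p$, let $r_p(i)\in\{1,\dots,r\}$ be its position in the increasing list of indices active at $p$. On $S_i$ define

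$$\psi_i(x)=\sum_p\chi_p(x)\,r_p(i)+\frac i{m+1}.$$

Then $1<\psi_i<r+1$, and $\psi_j-\psi_i>1$ on $S_i\cap S_j$ whenever $j>i$. The compact sets

$$S_i^k=\{x\in S_i\mid k\le\psi_i(x)\le k+1\},\qquad k=1,\dots,r,$$

cover $S_i$. For fixed $k$ they are pairwise disjoint.

Fix $k$, and consider only the indices with $S_i^k\ne\emptyset$. For $x\in K$ put $s_i(x)=\max\{L_ix\cdot L_iy\mid y\in S_i^k\}$. This is at most 1, with equality only on $S_i^k$. By compactness there is $0<\gamma<1$ such that, for each $x\in K$, at most one index has $s_i(x)>1-2\gamma$.

Choose a narrow folding $\Theta$ and thin polyhedral sets $X_i\supset S_i^k$ so that

$$L_ix\cdot L_iy\le s_i(x)+\gamma/2\qquad\text{and}\qquad l\cdot\Theta L_iy\ge(1-\gamma/2)\|l\|$$

for all $x\in K$, all $y\in X_i$, and all $l$ in the image of $\Theta$. Introduce a vector $l_k$ with the constraints

$$\|l_k\|\le1,\qquad l_k\cdot\Theta L_iy\ \ge\ L_ix\cdot L_iy\quad\text{for all }i\text{ and all }y\in X_i. \tag{16}$$

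Both sides are piecewise affine in $y$. So (16) consists of one norm constraint and finitely many linear inequalities in $(x,l_k)$.

Every $x\in K$ extends to a solution of (16). If all $s_i(x)<1-\gamma$, take for $l_k$ any unit vector in the image of $\Theta$. If $s_i(x)\ge1-\gamma$ for some $i$, take $l_k=\Theta L_ix$, whose norm lies between $1-\gamma$ and 1. The inequalities for this $i$ hold because $\Theta$ is a folding. For $j\ne i$, the left side is at least $1-3\gamma/2$ and the right side is at most $1-3\gamma/2$.

Conversely, suppose $x\in Y$ extends to a solution of (16) for every $k$. Then $L_ix\cdot L_iy\le1$ for all $i$ and all $y\in S_i$. If $x\notin K$, the segment from an interior point $x_0$ of $K$ to $x$ leaves $K$ at a point $y$ of some $S_i$. The affine function $x'\mapsto L_ix'\cdot L_iy$ is less than 1 at $x_0$ and equals 1 at $y$. It therefore exceeds 1 at $x$, a contradiction. [X]

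The next result gives a lower bound that holds even when the $t_j$ are variable.

**Proposition 7.** (i) If a convex body has $\sigma(K)=k$, then the points at which its normal cone has dimension greater than $k$ lie in finitely many hyperplanes.

(ii) Let $Y=R^n$ in (15), and let the coefficients of the $L_i$ be generic, i.e., outside a suitable proper algebraic set. Then $r\le n$. If $r<n$, then $\sigma(K)=\nu(K)=r$. If $r=n$, then $n-1\le\sigma(K)\le\nu(K)\le n$.

**Proof:** Take a description with $k$ norms. Each norm constraint is strict at some feasible point, since otherwise it could be replaced by linear constraints. By averaging, all are strict at one feasible point.

Let $y\in\partial K$ have the feasible extension $(y,z_1,\dots,z_k)$, lying in the relative interior of a face $\Gamma$ of $P$. Let $\Pi$ be the affine subspace of $\operatorname{aff}\Gamma$ on which $z_j'=0$ for every $j$ with $z_j=0$. Only finitely many $\Pi$ occur. Outside finitely many hyperplanes, then, $y$ has a subspace $\Pi$ that projects onto $R^n$.

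As in (9), every outer normal $v$ at $y$ has multipliers $w_j$, and $w_j$ is a multiple of $z_j$ whenever $z_j\ne0$. Thus there are scalars $\lambda_j$ with

$$v\cdot(x-y)+\sum_{j=1}^k\lambda_j[z_j,z_j']=0\qquad\text{on }\Pi .$$

The pairs $(v,\lambda)$ satisfying this identity form a linear space. Since $\Pi$ projects onto $R^n$, $\lambda$ determines $v$. The space therefore has dimension at most $k$, which proves (i).

For generic data, any $s\le n$ of the complex projective quadrics meet transversally, and no $n+1$ have a common point. Hence $r\le n$. For $s\le n-1$, the intersection of $s$ of them is a smooth complete intersection of positive dimension, so it is irreducible and lies in no hyperplane.

Take $s=\min(r,n-1)$. Near a point with $r$ active constraints, $\partial K$ contains a real $(n-s)$-dimensional part of such an intersection. This part is Zariski dense in the intersection, so finitely many hyperplanes cannot cover it. Along it the normal cone has dimension at least $s$. By (i), $\sigma(K)\ge s$, and Proposition 6 supplies the upper bound. [X]

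Two questions are left open. When $r=n\ge3$, Proposition 7 does not decide between $n-1$ and $n$. Also, Proposition 1 does not treat bodies whose boundaries contain segments.
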